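# Guaranteeing Infinite Permanence with a Finite Exit Penalty in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward shaping can keep an optimal trajectory in a goal region for a prescribed time by penalizing exits, but the available bound on the penalty grows exponentially with that time. We ask when a single finite penalty keeps it there forever. We consider plants that are close to a controllable linear system inside a convex goal region and arbitrary outside it, and trajectories that have reached the interior of the viability kernel. We prove that a finite penalty suffices, for all Lipschitz rewards and all small perturbations of the plant, if and only if the discount factor exceeds a number $\rho<1$ determined by the plant and its constraints. For a weak actuator, $1/\rho$ is the modulus of the slowest unstable pole; for a tight output tolerance, it is that of the slowest unstable zero. We also determine the worst-case exit time below the threshold in these two cases, and show that discretizing the inputs, however finely, can destroy the guarantee above it.

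**Index Terms.** Learning-based control, reward shaping, exact penalty, discount factor, viability.

## I. Introduction

A controller obtained through reinforcement learning is usually expected to bring the state to a goal region and hold it there. De Lellis, Coraggio, Russo, Musolesi and di Bernardo [1] certify this behavior by adding two terms to a bounded reward: a bonus for being in the region and a penalty for leaving it. Their guarantee expires at a *permanence time* $k_{\rm p}$. With discount factor $\gamma$, it requires a penalty of order $\gamma^{-k_{\rm p}}$, which amounts to $3.5\cdot10^{10}$ in their pendulum experiment. This leaves open what the optimal policy does after $k_{\rm p}$, and whether the penalty really has to diverge with $k_{\rm p}$.

The closest earlier result is due to Massiani, Heim, Solowjow and Trimpe [2]. They show that a finite penalty makes optimal controllers safe on the whole viability kernel, provided the time to failure from outside the kernel is uniformly bounded. They point out that this assumption is restrictive [2, Rem. 3], and it fails for the unstable linear plants considered below. Entropy-regularized problems on finite spaces are treated in [3]. Exact penalties are also classical in finite-horizon predictive control [4], where a violation cannot be postponed indefinitely. Stability under discounting is established in [5] for $\gamma$ close to one, under a detectability condition on the cost that we do not impose.

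Our analysis relies on the convergence of the null-controllable sets to the viability kernel. This convergence was proved to be exponential in [6] and, with disturbances, in [7]. We show that its rate, measured on the states that can be sustained both forward and backward in time, is exactly the critical discount factor. Roughly, accepting an exit at a distant time $T$ gives the agent extra freedom of size $\rho^T$ now, at a price proportional to $\gamma^T$. A related mechanism is debated in the literature on Ponzi schemes with default penalties [8], [9].

The contributions are the following.

1. We prove that $\gamma>\rho$ is necessary and sufficient for a finite penalty to yield infinite permanence robustly, for arbitrary compact convex goal regions and input sets.
2. We compute $\rho$ from poles or zeros in two standard settings. There, necessity holds without perturbing the plant. Below the threshold, a penalty $P$ buys a worst-case permanence time asymptotic to $\log P/\log(\rho/\gamma)$.
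3. We exhibit failure for two ordinary rewards: control energy below the threshold, and a linear reward with discretized inputs above it.

Section II states the problem and Section III solves it. Section IV gives examples, and Section V discusses the scope of the results.

## II. Problem statement

### A. Problem set-up

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+g_k(x_k,u_k),\qquad x_k\in\mathbb R^d,\quad u_k\in\mathcal U, \tag{1}$$
and a goal region $\mathcal G\subset\mathbb R^d$. We write $z_k=(x_k,u_k)$. Norms are Euclidean and are added over the components of a tuple, and $\mathbb B$ is the closed unit ball.

**Assumption II.1 (Plant).** The pair $(A,B)$ is controllable. The sets $\mathcal G$ and $\mathcal U\subset\mathbb R^m$ are compact and convex, with the origin in their interiors.

We call $g$ an *$\varepsilon$-perturbation* if each $g_k$ is bounded by $\varepsilon$ and $\varepsilon$-Lipschitz on $\mathcal G\times\mathcal U$. Nothing is assumed about the dynamics outside $\mathcal G$. The plant is *nominal* if $g=0$ on $\mathcal G\times\mathcal U$.

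### B. Shaped rewards and permanent trajectories

The reward has the structure introduced in [1]. We let its base term depend on time, as it does in tracking problems.

**Assumption II.2 (Reward).** The reward at time $k\ge1$ is $r_k=r^{\rm b}_k(x_k,x_{k-1},u_{k-1})+r^{\rm c}(x_k,x_{k-1})$, where
$$r^{\rm c}(x',x)=\begin{cases}r^{\rm c}_{\rm in},&x'\in\mathcal G,\\-P,&x\in\mathcal G,\ x'\notin\mathcal G,\\0,&\text{otherwise,}\end{cases}$$
with $r^{\rm c}_{\rm in},P\ge0$. The base reward is *$\Lambda$-regular* for some $\Lambda$: each $r^{\rm b}_k$ is bounded by $\Lambda$ in absolute value and is $\Lambda$-Lipschitz on $\mathcal G\times\mathcal G\times\mathcal U$.

Both assumptions hold throughout. For $\gamma\in(0,1)$, the return is $J=\sum_{k\ge1}\gamma^{k-1}r_k$. A trajectory is *optimal* if it maximizes $J$ over all input sequences from its initial state. In time-invariant problems this covers the optimal stationary policies of [1], because policies that are nearly greedy for the optimal value function approach the same supremum.

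**Definition II.3 (Permanent trajectory).** A trajectory starting in $\mathcal G$ is *permanent* if it never leaves $\mathcal G$. Otherwise, its *exit instant* is the first $T$ with $x_T\notin\mathcal G$.

Let $J^{\rm b}$ be the return of the base reward alone, and set
$$\bar J=J-\frac{r^{\rm c}_{\rm in}}{1-\gamma},\qquad \bar P=\frac{P+r^{\rm c}_{\rm in}}{1-\gamma}.$$
A permanent trajectory has $\bar J=J^{\rm b}$. A trajectory with exit instant $T$ satisfies
$$J^{\rm b}-\bar P\gamma^{T-1}\le\bar J\le J^{\rm b}-P\gamma^{T-1}. \tag{2}$$

**Problem II.4.** Find the discount factors for which a finite $P$ ensures that an optimal trajectory, once it has come near the origin, never leaves $\mathcal G$.

## III. Main results

Section III-A defines $\rho$ and shows how to repair a trajectory that exits late. Section III-B solves Problem II.4, Section III-C computes $\rho$, and Section III-D treats the two ordinary rewards.

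### A. Repairing trajectories

A *confined solution* is a solution of $x_{k+1}=Ax_k+Bu_k$, on some time interval, with all states in $\mathcal G$ and all inputs in $\mathcal U$. Convex combinations of confined solutions are confined. We use the following compact convex sets.

- $\mathcal C_n$ consists of the states that a confined solution steers to the origin in $n$ steps. These sets increase with $n$.
- $\mathcal V_n$ consists of the initial states of confined solutions on $[0,n]$. These sets decrease to the *viability kernel* $\mathcal V$.
- $\mathcal M\subset\mathcal V$ consists of the states of confined solutions defined on all of $\mathbb Z$.

**Definition III.1 (Recovery rate).** Let
$$a_n=\min\{a\in[0,1]:(1-a)\mathcal M\subset\mathcal C_n\},\qquad \rho=\inf_{n\ge1}a_n^{1/n}.$$

The next lemma collects convexity facts of the kind used in [6], [7].

**Lemma III.2.**

(i) If a closed convex set $S$ contains $r\mathbb B$, $\eta\in(0,1]$ and ${\rm dist}(x,S)\le r\eta$, then $(1-\eta)x\in S$.

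(ii) Suppose a confined solution leads from $x_0$ to $x_n$, and $(1-a)x_0\in\mathcal C_n$. Then, for each $\eta\in[0,1]$, a confined solution leads from $(1-a\eta)x_0$ to $(1-\eta)x_n$ in $n$ steps.

(iii) The sets $\mathcal C_d$ and $\mathcal M$ are neighborhoods of the origin. For each $\theta\in(0,1)$ there is $n$ such that $\theta\mathcal V\subset\mathcal C_n$ and every point of $\theta\mathcal M$ is reached from the origin by a confined solution in $n$ steps.

(iv) $\rho=\lim_n a_n^{1/n}<1$.

*Proof.* The proof is given in the Appendix. ∎

Replacing an infeasible trajectory with a nearby feasible one is a standard step in state-constrained control [10]. Here we need the correction to decay backward from the exit instant, at any rate above $\rho$.

**Proposition III.3.** Let $\mathcal D\subset{\rm int}\,\mathcal V$ be compact and let $\beta\in(\rho,1)$. There are $\varepsilon>0$ and $K_0$ such that the following holds for every $\varepsilon$-perturbation. For each trajectory $z$ with $x_0\in\mathcal D$ and exit instant $T$, there is a permanent trajectory $\tilde z$ from $x_0$ with
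$$\|\tilde z_k-z_k\|\le K_0\beta^{T-k},\qquad 0\le k<T. \tag{3}$$

*Proof.* *Step 1: constants.* Take $n$ with $a_n<a:=\beta^n$. The compact set $(1-a)\mathcal M$ lies in the interior of $\mathcal C_n$. Hence, for some $c\in(0,1)$ and $\delta>0$,
$$(1-a)\mathcal M+\delta\mathbb B\subset(1-c)\mathcal C_n. \tag{4}$$
After decreasing $c$, we have $\mathcal D\subset(1-c)^2\mathcal V$. Lemma III.2(iii) then gives $\mathcal D\subset(1-c)\mathcal C_L$ for all large $L$.

If $L$ is large and $\varepsilon$ is small, every trajectory of (1) also satisfies
$$x_{s-L},\dots,x_{s+L}\in\mathcal G\ \Longrightarrow\ {\rm dist}(x_s,\mathcal M)\le\delta. \tag{5}$$
Otherwise, a diagonal argument with $L\to\infty$ and $\varepsilon\to0$ would produce a confined solution on $\mathbb Z$ through a point outside $\mathcal M$. Fix an $L$ with both properties, and let $\Delta$ be the diameter of $\mathcal G\times\mathcal U$.

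*Step 2: one block.* Consider a time block of length $j\in\{n,L\}$ starting at $s$, and a weight $\eta\in(0,1]$. If $\eta<1$, suppose the block ends before $T$. Suppose also that
$$\tilde x_s=(1-\eta)x_s+\eta y_s,\qquad y_s\in(1-c)\mathcal C_j.$$
Choose inputs $v_k\in\mathcal U$ that steer the linear system from $y_s$ to the origin in $j$ steps, with states in $(1-c)\mathcal G$. Apply $\tilde u_k=(1-\eta)u_k+\eta v_k$ to (1), and define $y_k$ by $\tilde x_k=(1-\eta)x_k+\eta y_k$. Then
$$y_{k+1}=Ay_k+Bv_k+\omega_k,\qquad \omega_k=g_k(z_k)+\frac{g_k(\tilde z_k)-g_k(z_k)}{\eta}.$$
As long as $y_k\in\mathcal G$, we have $\|\omega_k\|\le\varepsilon(1+\Delta)$. For $\eta<1$ this follows from $\|\tilde z_k-z_k\|\le\eta\Delta$, and for $\eta=1$ from $\omega_k=g_k(\tilde z_k)$.

This bound does not depend on $\eta$, and the block length is bounded. For small $\varepsilon$, induction therefore shows that $y_k$ stays in $\mathcal G$ and ends the block in $\delta\mathbb B$. Consequently, $\tilde x_k$ stays in $\mathcal G$.

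*Step 3: concatenation.* Let $I=\max\{0,\lfloor(T-1-2L)/n\rfloor\}$. Block $0$ is $[0,L]$, and block $i\ge1$ is $[L+(i-1)n,L+in]$. Give block $i$ the weight $\eta_i=\min\{1,a^{I-i}\}$. Blocks of weight less than one end before $T$.

Start block $0$ with $y_0=x_0$. At the start $s$ of block $i$, for $1\le i\le I$, the previous block has delivered some $y\in\delta\mathbb B$ with
$$\tilde x_s=(1-a\eta_i)x_s+a\eta_iy=(1-\eta_i)x_s+\eta_i\big[(1-a)x_s+ay\big].$$
Since $L\le s\le T-1-L$, (4) and (5) place the bracket in $(1-c)\mathcal C_n$, so Step 2 applies again. Blocks $i>I$ have weight one and start in $\delta\mathbb B\subset(1-c)\mathcal C_n$. The construction thus continues forever.

If $k$ lies in block $i$, then $ni\le k+n$, while $nI\ge T-2L-n$. Hence $\eta_i\le\beta^{T-k-2L-2n}$, which proves (3) with $K_0=\Delta\beta^{-2L-2n}$. ∎

### B. The critical discount factor

The shaped reward is discontinuous, so optimal trajectories need not exist. We therefore state the solution of Problem II.4 by comparing returns.

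**Theorem III.4.** Let $\mathcal D\subset{\rm int}\,\mathcal V$ be compact.

(i) If $\gamma>\rho$, there are $\varepsilon>0$ and $K$, depending only on $A,B,\mathcal G,\mathcal U,\mathcal D,\gamma$, with the following property. Take any $\varepsilon$-perturbation, any $\Lambda$-regular base reward, any $r^{\rm c}_{\rm in}\ge0$ and any $P>K\Lambda$. Then a trajectory that visits $\mathcal D$ and later leaves $\mathcal G$ is strictly outperformed by one that agrees with it up to the visit and stays in $\mathcal G$ afterwards. In particular, no optimal trajectory leaves $\mathcal G$ after visiting $\mathcal D$.

(ii) If $\gamma\le\rho$, then for every $\varepsilon>0$ there are an $\varepsilon$-perturbation and a $1$-regular base reward with the following property. For all $x_0\in\mathcal D$ and all $r^{\rm c}_{\rm in},P\ge0$, permanent trajectories exist, but some exiting trajectory strictly outperforms all of them.

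*Proof of (i).* Shift time so that the visit occurs at $k=0$, and let $T$ be the exit instant. For $\beta\in(\rho,1)$, take $\tilde z$ from Proposition III.3. The two base rewards differ by at most $2\Lambda K_0\beta^{T-k}$ at times $k<T$, and by at most $2\Lambda$ afterwards. By (2),
$$\bar J(z)-\bar J(\tilde z)\le\gamma^{T-1}\Big[\frac{2\Lambda}{1-\gamma}+2\Lambda K_0\sum_{j=1}^{T-1}\Big(\frac\beta\gamma\Big)^j-P\Big]. \tag{6}$$
This inequality holds for every $\gamma$. When $\gamma>\rho$, choose $\beta<\gamma$ and $K=2/(1-\gamma)+2K_0\beta/(\gamma-\beta)$.

*Proof of (ii).* We use small, isolated kicks. Before each kick, we reward the states that cannot survive it.

*Step 1: constants.* We may assume $\varepsilon\le1$ and $\varepsilon\mathbb B\subset\mathcal C_d$. Choose $N$, $\delta\in(0,1)$ and $L$ such that
$$\mathcal V_N\subset\mathcal V+\tfrac\varepsilon2\mathbb B,\qquad \delta\mathcal V\subset\tfrac\varepsilon4\mathbb B,\qquad(1-\delta)\mathcal V\subset\mathcal C_L.$$

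*Step 2: one kick.* Fix $n\ge d$ and put $\eta=a_{n+L}/2$. This is positive because $\rho\ge\gamma>0$. There is $\bar x_0\in\mathcal M$ with $(1-\eta)\bar x_0\notin\mathcal C_{n+L}$. Since $\mathcal C_{n+L}$ is closed, we may take $\bar x_0\in\theta\mathcal M$ for some $\theta<1$. Thus $\bar x_0$ can be reached from the origin by a confined solution. Continue it to a confined solution $\bar x_0,\dots,\bar x_n$.

Let $E$ be the set of endpoints of $n$-step linear solutions from $(1-\eta)\bar x_0$, with inputs in $\mathcal U$ and all states except possibly the last in $\mathcal G$. The set $E$ is nonempty, compact and convex. By the choice of $L$, it is disjoint from $(1-\delta)\mathcal V$. Hence there is a unit vector $p$ with
$$p^{\mathsf T}y>\max_{x\in\mathcal V}p^{\mathsf T}x-\varepsilon/4\qquad\text{for all }y\in E.$$
It follows that $E+\varepsilon p$ is disjoint from $\mathcal V_N$.

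Add the kick $\varepsilon p$ to the linear dynamics in the transition from time $n-1$ to time $n$. For $0\le k\le n-d$, let $S_k$ be the set of states at time $k$ from which this system can be kept in $\mathcal G$ throughout $[k,n+N]$. Each $S_k$ is compact and convex. It contains $\varepsilon\mathbb B$, because one can steer toward the origin and then recover from the kick. The preceding paragraph shows that $(1-\eta)\bar x_0\notin S_0$.

Put $\eta_k=\eta/a_k\le1/2$. By Lemma III.2(ii), a confined solution leads from $(1-\eta)\bar x_0$ to $(1-\eta_k)\bar x_k$ in $k$ steps. Therefore $(1-\eta_k)\bar x_k\notin S_k$, and Lemma III.2(i) gives
$${\rm dist}(\bar x_k,S_k)\ge\frac{\varepsilon\,a_{n+L}}{2a_k},\qquad0\le k\le n-d. \tag{7}$$

*Step 3: all kicks.* For $n=d,d+1,\dots$, place this construction on the window $[t_n,t_n+n+N]$. Choose $t_d\ge1$ and the gaps between windows so large that, from any $x_0\in\mathcal D$, there is time to reach the origin, return to it after each kick, and travel to the starting point $\bar x_0$ of the next window. Staying at the origin between kicks then gives a permanent trajectory.

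At time $t_n+k$, for $0\le k\le n-d$, let the base reward be $\min\{1,{\rm dist}(x',S_k)\}$, with the sets of window $n$. Let it be zero at all other times. A permanent trajectory lies in the relevant $S_k$ at each of these times, so it has $\bar J=0$.

Now consider the trajectory that waits for window $n$ and follows $\bar x_0,\dots,\bar x_{n-1}$ there. It cannot exit before $t_n+n$. By (2) and (7),
$$\bar J\ge\gamma^{t_n+n-1}\Big[\frac\varepsilon2\sum_{k=0}^{n-d}\gamma^{k-n}\frac{a_{n+L}}{a_k}-\bar P\Big].$$
Write $b_k=a_k/\rho^k\ge1$, with $b_0=1$. Since $\gamma\le\rho$, the sum is at least $\rho^L\sum_{k=0}^{n-d}b_{n+L}/b_k$. If $(b_k)$ is unbounded, so is the term $k=0$. If $(b_k)$ is bounded, the sum grows at least linearly in $n$. In both cases, $\bar J>0$ for some $n$. ∎

**Remark III.5 (Size of the penalty).** Above the threshold, the penalty needed after a visit to $\mathcal D$ depends on neither $k_{\rm p}$ nor $r^{\rm c}_{\rm in}$. The conditions in [1] only bound $P$ from below, so they can be imposed together with $P>K\Lambda$. For $\gamma\le\rho$, inequality (6) shows that a penalty of order $(\beta/\gamma)^{k_{\rm p}}$, for any $\beta\in(\rho,1)$, excludes exits during the $k_{\rm p}$ steps after the visit.

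**Remark III.6 (Role of the perturbation).** The perturbation in (ii) cannot always be omitted. For $x_{k+1}=2x_k+u_k$ with $\mathcal G=\mathcal U=[-1,1]$, we have $\rho=1/2$ but $\mathcal V=\mathcal G$. Every exit can then be avoided at the last step, so $P>2\Lambda/(1-\gamma)$ suffices for every $\gamma$.

### C. Computing the threshold from poles and zeros

We now suppose that a single constraint limits what can be sustained in $\mathcal G$. Given matrices $F$ and $H$, with $H$ invertible, put $v=Fx+Hu$. The linear dynamics become
$$x_{k+1}=Zx_k+\hat Bv_k,\qquad Z=A-BH^{-1}F,\quad\hat B=BH^{-1}. \tag{8}$$

**Assumption III.7 (One binding constraint).** The matrix $Z$ has an eigenvalue outside the unit circle and none on it. There are a compact convex neighborhood $\mathcal Y$ of the origin, an integer $\nu\ge0$ and $\delta_0>0$ such that, along solutions of (8):

(a) if $x_k,\dots,x_{k+\nu}\in\mathcal G$ and the inputs $u$ lie in $\mathcal U$, then $v_k\in\mathcal Y$;

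(b) if $v_{k-\nu},\dots,v_k\in\mathcal Y$ and ${\rm dist}(x_k,\mathcal M_0)\le\delta_0$, then $z_k\in\mathcal G\times\mathcal U$.

Here $\mathcal M_0$ is the set of states of bounded solutions of (8) on $\mathbb Z$ with all $v_k\in\mathcal Y$.

The set $\mathcal M_0$ scales with $\mathcal Y$. Subject to the eigenvalue condition, the assumption therefore holds in the following two cases.

- *Weak actuator.* The set $\mathcal U$ is small enough that $\mathcal M_0\subset{\rm int}\,\mathcal G$. Take $v=u$, $\mathcal Y=\mathcal U$ and $\nu=0$. The eigenvalues of $Z=A$ are the poles.
- *Tight output tolerance.* The input and the output $Cx$ are scalar, and $\mathcal G=\{x\in\mathcal G_0:|Cx|\le\theta\}$, where $\mathcal G_0$ is a fixed compact convex neighborhood of the origin and $\theta$ is small. Let $\nu$ be the relative degree, $v_k=Cx_{k+\nu}$ and $\mathcal Y=[-\theta,\theta]$. The eigenvalues of $Z$ are the invariant zeros, together with $\nu$ eigenvalues at $0$.

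Let $\lambda$ be the smallest modulus of an eigenvalue of $Z$ outside the unit circle. Let $\Pi$ be the spectral projection onto the unstable subspace $E_{\rm u}$. Negative powers of $Z$ are taken on $E_{\rm u}$.

**Theorem III.8.** Under Assumption III.7, $\rho=1/\lambda$. Moreover, consider the nominal plant with the time-invariant base reward
$$r^{\rm b}=\min\{1,{\rm dist}(\Pi x',\Pi\mathcal M)\},$$
and fix $x_0\in{\rm int}\,\mathcal V$ and $r^{\rm c}_{\rm in}$.

(i) If $\gamma\le1/\lambda$, then for every $P$ some exiting trajectory outperforms all permanent ones.

(ii) If $\gamma<1/\lambda$, every trajectory with $\bar J\ge\frac12\sup\bar J$, and hence every optimal one, has exit instant
$$T=(1+o(1))\frac{\log P}{\log(\rho/\gamma)}\qquad\text{as }P\to\infty.$$

*Proof.* Conditions (a) and (b) give $\mathcal M=\mathcal M_0$. Every solution of (8) that is bounded forward in time satisfies
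$$\Pi x_k=-\sum_{j\ge0}Z^{-j-1}\Pi\hat Bv_{k+j}. \tag{9}$$
Thus $\Pi\mathcal M$ is the set of all such sums with inputs in $\mathcal Y$, and permanent trajectories have $\bar J=0$.

*Step 1: $\rho\le1/\lambda$.* Let $\beta\in(1/\lambda,1)$, and take a confined solution on $\mathbb Z$ passing through $x\in\mathcal M$ at time $0$. Replace $v_k$ by $0$ for $k\ge n$, and let $x'_k$ be the resulting bounded solution, which is again confined. The stable component at time $0$ is unchanged, so (9) gives $\|x-x_0'\|=O(\beta^n)$, uniformly in $x$.

The state $x'_n\in\mathcal M$ lies in the stable subspace, so it decays into $\mathcal C_d$ within a fixed number $L$ of steps. Hence $x_0'\in\mathcal C_{n+L+d}$. Lemma III.2(i) yields $a_{n+L+d}=O(\beta^n)$, and so $\rho\le\beta$.

*Step 2: a profitable exit.* Choose a real linear functional $\ell$ on $E_{\rm u}$ such that $\lambda^k\|\ell Z^{-k}\|$ stays between two positive constants. The real part of a suitably scaled left eigenvector, for an eigenvalue of modulus $\lambda$, has this property.

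For $k\ge0$, choose $v_k\in\mathcal Y$ maximizing $-\ell Z^{-k-1}\Pi\hat Bv$. Set $v_k=0$ for $k<0$, and let $\bar x$ be the corresponding bounded solution. By (9), $\Pi\bar x_k$ maximizes $\ell Z^{-k}$ over $\Pi\mathcal M$ for each $k\ge0$.

Put $\delta_1=\delta_0/\sup_{j\ge0}\|Z^{-j}\|$. Given $n$, choose $e\in E_{\rm u}$ of norm $\delta_1$ with $\ell Z^{-n}e=\delta_1\|\ell Z^{-n}\|$. By (b), the solution $y_k=\bar x_k+Z^{k-n}e$ is confined for $k\le n$. Furthermore, for some $c\in(0,1]$ independent of $n$,
$${\rm dist}(\Pi y_k,\Pi\mathcal M)\ge\frac{\ell Z^{-n}e}{\|\ell Z^{-k}\|}\ge c\lambda^{k-n},\qquad0\le k\le n.$$

We have $y_0\in E_{\rm u}$, and $y_{-j}=Z^{-j}y_0\to0$ uniformly in $n$. By Lemma III.2(iii), a confined solution therefore leads from $x_0$ through the origin to $y_0$, in a time $\tau\ge1$ independent of $n$. Continuing along $y$ and using (2) gives
$$\sup\bar J\ge\gamma^{\tau+n-1}\Big[c\sum_{j=0}^n(\gamma\lambda)^{-j}-\bar P\Big]. \tag{10}$$
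If $\gamma\lambda\le1$, this is positive for large $n$, which proves (i). Taking $\gamma=1/\lambda$ and comparing with Theorem III.4(i) shows that $\rho\ge1/\lambda$.

*Step 3: the exit instant.* Let $\gamma<\rho$. The term $j=n$ in (10) gives $\sup\bar J\ge c_1\rho^n-\bar P\gamma^n$ for some $c_1>0$. Let $n_P$ be the least $n$ with $c_1\rho^n\ge2\bar P\gamma^n$. Then
$$n_P=\frac{\log P}{\log(\rho/\gamma)}+O(1),\qquad\sup\bar J\ge\tfrac12c_1\rho^{n_P}.$$
A trajectory as in (ii) has $\bar J>0$, so it exits at some time $T$. For each $\beta\in(\rho,1)$, inequality (6) gives a constant $C_\beta$ with
$$\tfrac14c_1\rho^{n_P}\le\bar J\le C_\beta\beta^T-P\gamma^{T-1}.$$
Consequently,
$$\frac{\log P}{\log(\beta/\gamma)}-O(1)\le T\le n_P\frac{\log\rho}{\log\beta}+O(1).$$
Divide by $\log P$, let $P\to\infty$, and then let $\beta\downarrow\rho$. ∎

Part (ii) shows that the growth rate $\rho/\gamma$ in Remark III.5 cannot be improved.

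### D. Control energy and discretized inputs

The rewards used so far were built to make exiting attractive. Failure also occurs for rewards that depend only on the input.

In this subsection, the plant is nominal and Assumption III.7 holds in the weak actuator case. Let $\mathcal N$ be an open neighborhood of the origin on which $\Pi x$ is interior to $\Pi\mathcal M$ in $E_{\rm u}$ and $\sup_{k\ge0}\|A^k(I-\Pi)x\|\le\delta_0/2$. An input sequence gives a permanent trajectory from $x\in\mathcal N$ if and only if $\xi=\Pi x$ satisfies
$$\xi=-\sum_{k\ge0}A^{-k-1}\Pi Bu_k. \tag{11}$$
Necessity is (9). For sufficiency, compare with the bounded solution whose inputs vanish for $k<0$. The trajectory stays within $\delta_0/2$ of that solution, and hence of $\mathcal M$.

**Proposition III.9.** Let $r^{\rm b}=-\|u\|^2$ and $\gamma<\rho$. For almost every $x_0\in\mathcal N$, no permanent trajectory is optimal, whatever $P$ and $r^{\rm c}_{\rm in}$ are.

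*Proof.* Let $\varphi(\xi)$ be the minimum of $\sum_k\gamma^k\|u_k\|^2$ subject to (11), with $\varphi=\infty$ off $\Pi\mathcal M$. This function is convex. Let $E_0\ne\{0\}$ be the spectral subspace of the eigenvalues with modulus in $(1,1/\gamma)$.

Suppose an interior point $\xi$ minimizes $\varphi$ on $\xi+E_0$. Then $\varphi$ has a subgradient $p\in E_{\rm u}$ at $\xi$ that is orthogonal to $E_0$. Minimizing the Lagrangian term by term gives
$$u_k={\rm proj}_{\mathcal U}\big(-\tfrac12\gamma^{-k}(A^{-k-1}\Pi B)^{\mathsf T}p\big).$$
Since $p$ annihilates $E_0$, only eigenvalues of modulus at least $1/\gamma$ contribute. Thus $u_k$ is Lipschitz in $p$, with a constant polynomial in $k$. By (11), $\xi$ is a Lipschitz function of $p$, which ranges over a proper subspace of $E_{\rm u}$. Such $\xi$ form a null set.

For any other $\xi=\Pi x_0$, convexity provides $e\in E_0$ and $c>0$ with $\varphi(\xi+te)\le\varphi(\xi)-ct$ for $t\in[0,1]$. Also, $\|A^ke\|=O(\kappa^k)$ for some $\kappa\in(1,1/\gamma)$. Apply from $x_0$ the minimizing inputs for $\xi+te$, where $t=c'\kappa^{-n}$. For a small fixed $c'$, the state stays within $\delta_0$ of $\mathcal M$, and hence in $\mathcal G$, through time $n$. By (2),
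$$\bar J\ge-\varphi(\xi)+cc'\kappa^{-n}-\bar P\gamma^n.$$
For large $n$, this exceeds the best permanent value $-\varphi(\xi)$. ∎

Tabular Q-learning and DQN, both used in [1], require finitely many inputs. Proposition III.3 relies on arbitrarily small input corrections, and the next result shows that this is essential.

**Theorem III.10.** Suppose the input is scalar, $A$ has a real eigenvalue $\mu>1$, and $\gamma>\rho$. Restrict the inputs to any nonempty finite set $\mathcal U'\subset\mathcal U$, and let $r^{\rm b}=u$. For every $P$ and $r^{\rm c}_{\rm in}$, the states in $\mathcal N$ from which a permanent trajectory is optimal form a nowhere dense set.

*Proof.* Put $u^\star=\max\mathcal U'$. Let $\varphi(\xi)\in[0,\infty]$ be the minimum of $\sum_k\gamma^k(u^\star-u_k)$ over sequences in $\mathcal U'$ satisfying (11). By compactness of the sequence space, $\varphi$ is lower semicontinuous.

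Suppose a permanent trajectory from $x\in\mathcal N$ is optimal, and let $\xi=\Pi x$. Take $\xi'$ with $\varphi(\xi')<\infty$, and apply its minimizing inputs from $x$. An exit at time $T$ requires $\|A\|^T\|\xi-\xi'\|>\delta_0/2$. Optimality and (2) therefore give
$$\varphi(\xi)\le\varphi(\xi')+C\|\xi-\xi'\|^\alpha\qquad\text{for all }\xi'\in E_{\rm u}, \tag{12}$$
where $\alpha=\log(1/\gamma)/\log\|A\|$ and $C$ does not depend on $x$. The set $S$ of points satisfying (12) is closed, and the restriction of $\varphi$ to $S$ is finite and continuous. It remains to show that $S$ contains no ball of $E_{\rm u}$.

Suppose $S$ contains a closed ball centered at $\xi_0$. On this ball, put $\psi(\xi)=\varphi(\xi)+R\|\xi-\xi_0\|^2$, with $R$ so large that $\psi>\psi(\xi_0)+1$ on the boundary. Only countably many points have a representation (11) whose inputs are eventually equal to $u^\star$. Borrowing a device from the theory of Dini derivatives [11], choose a level $s\in(\psi(\xi_0),\psi(\xi_0)+1)$ that $\psi$ takes at none of these points.

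Let $\ell$ be a left eigenvector for $\mu$. By controllability, we can choose it with $\ell B>0$. Let $\xi$ minimize $\ell$ on the compact set $\{\psi\le s\}$, which lies in the interior of the ball. Continuity forces $\psi(\xi)=s$. Hence a minimizing sequence for $\xi$ has $u_k\ne u^\star$ for infinitely many $k$.

Raise one such $u_k$ to $u^\star$. This moves $\xi$ by $-A^{-k-1}\Pi B(u^\star-u_k)$, which strictly decreases $\ell$ and has norm $O(\beta^k)$ for some $\beta\in(\rho,\gamma)$. It decreases $\varphi$ by at least $h\gamma^k$, where $h$ is the smallest gap in $\mathcal U'$. For large $k$, it therefore also decreases $\psi$. This contradicts the choice of $\xi$. ∎

This failure is not caused by a lack of permanent trajectories. For $x_{k+1}=\mu x_k+u_k$, any grid of $[-1,1]$ containing both endpoints, with gaps at most $2/(\mu-1)$, can hold the state in $|x|\le1/(\mu-1)$ forever.

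## IV. Examples

### A. Inverted pendulum

The OpenAI Gym pendulum [12] used in [1], linearized at the upright position, is
$$\omega_{k+1}=\omega_k+0.75\,\vartheta_k+0.15\,u_k,\qquad\vartheta_{k+1}=\vartheta_k+0.05\,\omega_{k+1},$$
where $\vartheta$ is the angle and $\omega$ the angular velocity. Take $\mathcal U=[-2,2]$, $\mathcal G=0.42\,\mathbb B$ and $\gamma=0.99$, the values used in [1].

The inputs $u_0=-(20.75\,\vartheta_0+\omega_0)/0.15$ and $u_1=20\,\vartheta_0/0.15$ steer the state through $(0,-20\vartheta_0)$ to the origin. This solution is confined whenever $\|x_0\|\le0.014=0.42/30$. Since $\mathcal M\subset\mathcal G$,
$$\rho\le\sqrt{29/30}<0.984<\gamma.$$
For this linearized plant with continuous torque, Theorem III.4 thus gives a single finite penalty that holds optimal trajectories in $\mathcal G$ forever after a visit to $\mathcal D$.

### B. Small goal regions

Take any controllable single-input plant with $d\ge2$, even a stable one, and any $\gamma<1$. By controllability, we can choose $C$ so that the only invariant zero is a prescribed number in $(1,1/\gamma]$. Theorem III.8 then applies to $\{x\in\mathcal G_0:|Cx|\le\theta\}$ for small $\theta$, and $\mathcal G_0$ may be as small as we like. Hence there are arbitrarily small convex goal regions in which some Lipschitz reward defeats every finite penalty.

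## V. Conclusions

Whether an exit penalty must grow with the permanence time is decided by comparing the discount factor with the recovery rate $\rho$. Above $\rho$, one finite penalty suffices for all time. At or below $\rho$, none suffices robustly. When one constraint binds, the condition is that no pole (for a weak actuator) or zero (for a tight tolerance) has modulus in $(1,1/\gamma]$.

The guarantee starts with a visit to $\mathcal D$, which may be any compact subset of the interior of the viability kernel. It does not cover trajectories that enter $\mathcal G$ but never reach $\mathcal D$, and the penalty may grow as $\mathcal D$ approaches the boundary of the kernel. Unlike the penalty in [1], its size depends on the local dynamics. Stochastic plants, and plants that are strongly nonlinear inside the goal region, remain open.

## Appendix

*Proof of Lemma III.2.* (i) Write $x=s+e$, with $s\in S$ and $\|e\|\le r\eta$. Then $(1-\eta)x=(1-\eta)s+\eta[(1-\eta)e/\eta]$, and the bracket lies in $r\mathbb B\subset S$.

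(ii) Combine the given solution, with weight $1-\eta$, and a confined solution from $(1-a)x_0$ to the origin, with weight $\eta$.

(iii) By controllability, every sufficiently small state can be steered to the origin, and reached from it, by confined solutions of $d$ steps. Thus $\mathcal C_d$ and $\mathcal M$ are neighborhoods of the origin. Choose $b\in(0,1)$ such that every point of $(1-b)\mathcal G$ is this small.

Applying (ii) with $a=b$ and $\eta=b^{j-1}$ gives $(1-b^j)\mathcal V\subset\mathcal C_{jd}$, by induction on $j$.

For reachability, take a confined solution on $\mathbb Z$. On $[-d,0]$, combine it with a confined solution from the origin to $(1-b)x_0$, giving the latter weight $\eta$. The result leads from $(1-\eta)x_{-d}$ to $(1-b\eta)x_0$. By induction, every point of $(1-b^j)\mathcal M$ is reached from the origin in $jd$ steps. It now suffices to take $j$ with $1-b^j\ge\theta$.

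(iv) Apply (ii) to solutions on $\mathbb Z$, with $a=a_n$ and $\eta=a_{n'}$. This gives $a_{n+n'}\le a_na_{n'}$, so $a_n^{1/n}$ converges to its infimum by Fekete's lemma. Finally, $a_d\le b<1$. ∎
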